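\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}

\title{A Short Proof of the Synergy Effect in\\
Simultaneous Safe Screening of Features and Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a doubly sparse model, many features and many samples are non-active at
the optimum, and safe screening certifies some of them before training ends.
Shibagaki, Karasuyama, Hatano and Takeuchi proved a \emph{synergy} effect:
screened samples tighten the bounds used for features, and screened features
tighten the bounds used for samples. We give a simpler, self-contained proof
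with the same hypotheses and constants. Each set of known coordinates of the
primal-dual optimum defines an interval, and one application of the
Cauchy--Schwarz inequality shows that these intervals are nested. Knowing no
coordinate gives the usual bounds, and knowing every coordinate gives the
true value. Safety and synergy therefore follow from the same inclusion, for
features and samples alike. The proof uses no subgradients and solves no
auxiliary optimization problem.

\begin{center}{\bf Keywords}\end{center}
Safe screening, Doubly sparse modeling, Synergy effect, Duality gap,
Cauchy--Schwarz inequality
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse models are attractive for large datasets because the fitted model
depends on only part of the data. An $L_1$ penalty discards features, the
loss of a support vector machine (SVM) discards samples, and a
\emph{doubly sparse} model combines the two. \emph{Safe screening}
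identifies part of the discarded data in advance, with no risk of changing
the solution. It was introduced for features in \cite{elghaoui} and for
samples in \cite{ogawa}.

Shibagaki et al.\ \cite{skht} showed that the two kinds of screening help
each other. This is their main result, and it is stated in two halves,
Theorems 2 and 3 of their paper. Each half makes two claims about bounds that
take earlier screening results into account. The bounds are valid
(\emph{safety}), and they are never weaker than the bounds that ignore those
results (\emph{synergy}).

The proof in \cite{skht} starts from two balls. The ball containing the dual
optimum is quoted from the work on gap safe screening
\cite{fercoq,ndiaye}. The ball containing the primal optimum is derived from
a subgradient optimality condition. Each ball is then cut by the affine
subspace on which the screened coordinates are fixed, and a linear function
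is maximized and minimized exactly over the slice. Safety holds because the
slice contains the optimum. Synergy holds because the computed extrema are
attained in the slice, which lies in the ball.

Several later studies are closely related. Hong et al.\ \cite{hong} obtain
the synergy effect for balls built from a solution at another parameter
value, and observe that the radii decrease as screening proceeds. They too
treat the two spaces separately and solve the optimization problems over the
slices. Tran et al.\ \cite{ryu} construct a ball inside the gap safe ball
from a refined Fenchel--Young inequality. Tran \cite{tran} proves that
Fenchel--Rockafellar duality exchanges feature and sample screening as
operations on objective functions, but does not treat safety.

Our contribution is a proof of both theorems in which no function is
optimized over a slice. We regard the primal and dual optima as one vector
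with $m$ coordinates. For the quantity to be bounded, and for each set $K$
of known coordinates, we write down an interval $I_K$. A single
Cauchy--Schwarz inequality shows that $I_K$ shrinks as $K$ grows, so
\begin{equation}
\label{eq:idea}
\{\text{true value}\}=I_{\{1,\dots,m\}}\ \subseteq\ I_K\ \subseteq\
I_\emptyset=\text{interval of individual screening}.
\end{equation}
The first inclusion is safety and the second is synergy.

The two tools are classical. That the duality gap controls the sum of the
primal and dual errors is well known in a posteriori error analysis
\cite{repin,bartels}, and we prove the version we need by the textbook
argument for quadratic growth. The inequality behind \eqref{eq:idea} is
essentially the induction step in the usual proof of Cauchy's inequality
\cite[Chapter 1]{steele}. What we add is the reduction of the whole result to
that step.

\subsection{Notation and outline}

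Let $[n]:=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. For
$v\in\RR^m$ and $K\subseteq[m]$, we write $v_K$ for the subvector indexed by
$K$ and $K^c$ for $[m]\setminus K$. An empty vector has norm zero. The convex
conjugate of $f$ is $f^*(v):=\sup_u\{v^\top u-f(u)\}$.

\S\ref{sec:prelim} sets up the problem. \S\ref{sec:simul} states the two
theorems and the nesting lemma. \S\ref{sec:keep} records a strengthening that
needs no further argument, and \S\ref{sec:concl} concludes.
Appendix~\ref{app} contains the complete proofs.

\section{Preliminaries}
\label{sec:prelim}

We recall the setting of \cite{skht} in \S\ref{sub:problem} and
\S\ref{sub:screen}, and locate the optimum in \S\ref{sub:ball}.

\subsection{Problem formulation}
\label{sub:problem}

The data are $(x_i,y_i)\in\RR^d\times\RR$ for $i\in[n]$. The matrix
$X\in\RR^{n\times d}$ has rows $x_i^\top$ and columns $X_{:j}$. For
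$\lambda>0$, the primal and dual objectives are
\begin{align*}
P_\lambda(w)&:=\lambda\psi(w)+\frac1n\sum_{i\in[n]}\ell_i(x_i^\top w),\\
D_\lambda(\alpha)&:=-\lambda\psi^*\Big(\frac{X^\top\alpha}{\lambda n}\Big)
-\frac1n\sum_{i\in[n]}\ell_i^*(-\alpha_i),
\end{align*}
where $\psi(w):=\|w\|_1+\frac12\|w\|^2$.\footnote{This is the normalization
used in \cite{skht}. For $\psi(w)=\|w\|_1+\frac\beta2\|w\|^2$ with $\beta>0$,
the same proof applies after replacing $\sqrt\lambda$ by
$\sqrt{\lambda\beta}$ in the scaling of $w$ and in $r_P$.}

To describe the losses, fix $\gamma>0$ and $\varepsilon\ge0$, and put
$H(t):=\max_{0\le s\le1}(st-\frac\gamma2s^2)$. The smoothed hinge loss, for
which $y_i=\pm1$, and the smoothed $\varepsilon$-insensitive loss are given
below with their conjugates (see \cite{skht,shalev}):
\begin{align*}
\ell_i(u)&=H(1-y_iu), &
\ell_i^*(s)&=\tfrac\gamma2s^2+y_is && (y_is\in[-1,0]),\\
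\ell_i(u)&=H(|u-y_i|-\varepsilon), &
\ell_i^*(s)&=\tfrac\gamma2s^2+y_is+\varepsilon|s| && (s\in[-1,1]).
\end{align*}
The conjugates equal $+\infty$ outside the stated ranges. All that we use
from these formulas is that
\begin{equation}
\label{eq:convex}
\psi(w)-\tfrac12\|w\|^2,\qquad \ell_i(u),\qquad
\ell_i^*(s)-\tfrac\gamma2s^2\qquad\text{are convex.}
\end{equation}

Let $w^*$ minimize $P_\lambda$ and let $\alpha^*$ maximize $D_\lambda$. They
exist because $P_\lambda$ is continuous and coercive, and $D_\lambda$ is
continuous on its domain, a compact box. The duality gap is
$G_\lambda(w,\alpha):=P_\lambda(w)-D_\lambda(\alpha)$. Applying
$f(u)+f^*(v)\ge v^\top u$ to $\psi$ and to each $\ell_i$ gives weak duality:
\begin{equation}
\label{eq:weak}
G_\lambda(w,\alpha)\ \ge\ \frac1n\alpha^\top Xw
-\frac1n\sum_{i\in[n]}\alpha_ix_i^\top w\ =\ 0.
\end{equation}
From now on, $(\hat w,\hat\alpha)$ is an arbitrary feasible pair, that is, a
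pair at which both objectives are finite. We set
\[
r:=\sqrt{2G_\lambda(\hat w,\hat\alpha)},\qquad
r_P:=r/\sqrt\lambda,\qquad r_D:=r\sqrt{n/\gamma}.
\]

\subsection{Safe feature and sample screening}
\label{sub:screen}

A feature is screened by bounding $|X_{:j}^\top\alpha^*|$, since
$|X_{:j}^\top\alpha^*|\le\lambda n$ forces $w_j^*=0$. A sample is screened by
bounding $x_i^\top w^*$. For the smoothed hinge loss, for example,
$y_ix_i^\top w^*\ge1$ forces $\alpha_i^*=0$. These implications motivate the
bounds but play no part in the proofs. Individual screening uses
\begin{equation}
\label{eq:old}
\begin{aligned}
UB(|X_{:j}^\top\alpha^*|)&:=|X_{:j}^\top\hat\alpha|+\|X_{:j}\|\,r_D,\\
LB(x_i^\top w^*)&:=x_i^\top\hat w-\|x_i\|\,r_P,\\
UB(x_i^\top w^*)&:=x_i^\top\hat w+\|x_i\|\,r_P.
\end{aligned}
\end{equation}
We do not assume that these are valid bounds. Their validity is contained in
Theorems~\ref{th:s2f} and~\ref{th:f2s}.

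\subsection{One ball for the primal-dual pair}
\label{sub:ball}

Put $m:=d+n$, and combine the two variables into
\[
z:=\big(\sqrt\lambda\,w,\ \sqrt{\gamma/n}\,\alpha\big)\in\RR^m.
\]
Feature $j$ is coordinate $j$ of $z$, and sample $i$ is coordinate $d+i$. Let
$z^*$ and $\hat z$ correspond to $(w^*,\alpha^*)$ and $(\hat w,\hat\alpha)$.
The scaling makes the gap $1$-strongly convex in $z$, which leads to the
following estimate.

\begin{lemm}
\label{le:ball}
$\|z^*-\hat z\|\le r$.
\end{lemm}

See Appendix~\ref{app:ball} for the proof.

\section{Simultaneous safe screening}
\label{sec:simul}

We now state the result of \cite{skht}, keeping the theorem numbers used
there. The first half passes information from samples to features.

\begin{theo}
\label{th:s2f}
Suppose that $\alpha_i^*$ is known for all $i$ in a set $\cS\subseteq[n]$,
and put $\cU_s:=[n]\setminus\cS$. Let $\tilde\alpha$ agree with $\alpha^*$ on
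$\cS$ and with $\hat\alpha$ on $\cU_s$. For each $j\in[d]$, the number
\[
\widetilde{UB}(|X_{:j}^\top\alpha^*|):=|X_{:j}^\top\tilde\alpha|
+\|(X_{:j})_{\cU_s}\|\sqrt{r_D^2-\|\hat\alpha_{\cS}-\alpha^*_{\cS}\|^2}
\]
is real, and
\[
|X_{:j}^\top\alpha^*|\ \le\ \widetilde{UB}(|X_{:j}^\top\alpha^*|)
\ \le\ UB(|X_{:j}^\top\alpha^*|).
\]
\end{theo}

The second half passes information from features to samples.

\begin{theo}
\label{th:f2s}
Suppose that $w_j^*=0$ for all $j$ in a set $\cF\subseteq[d]$, and put
$\cU_f:=[d]\setminus\cF$. Let $\tilde w$ vanish on $\cF$ and agree with
$\hat w$ on $\cU_f$. For each $i\in[n]$, the numbers
\begin{align*}
\widetilde{LB}(x_i^\top w^*)&:=x_i^\top\tilde w
-\|(x_i)_{\cU_f}\|\sqrt{r_P^2-\|\hat w_{\cF}\|^2},\\
\widetilde{UB}(x_i^\top w^*)&:=x_i^\top\tilde w
+\|(x_i)_{\cU_f}\|\sqrt{r_P^2-\|\hat w_{\cF}\|^2}
\end{align*}
are real, and
\[
LB(x_i^\top w^*)\le\widetilde{LB}(x_i^\top w^*)\le x_i^\top w^*
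\le\widetilde{UB}(x_i^\top w^*)\le UB(x_i^\top w^*).
\]
\end{theo}

All six inequalities come from the next lemma. We write $[c\pm s]$ for the
interval $[c-s,c+s]$.

\begin{lemm}
\label{le:nest}
Let $a,\hat z,e\in\RR^m$ with $\|e\|\le r$. For $K\subseteq[m]$, define
\[
\rho_K:=\sqrt{r^2-\|e_K\|^2},\qquad
I_K:=\big[\,(a^\top\hat z+a_K^\top e_K)\ \pm\ \|a_{K^c}\|\,\rho_K\,\big].
\]
If $K\subseteq L\subseteq[m]$, then $I_L\subseteq I_K$.
\end{lemm}

The lemma is proved in Appendix~\ref{app:nest}, and the theorems follow by
substitution in Appendix~\ref{app:main}. We take $e=z^*-\hat z$, so that
computing $I_K$ requires only the coordinates of $z^*$ in $K$.

The saving comes from allowing $L=[m]$. Safety is then the case of synergy in
which every remaining coordinate becomes known, and it needs no argument of
its own. Moreover, the lemma compares the formulas directly. We never have to
show that they are the extrema over a slice, which is the main step of the
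proofs in \cite{skht} but is not asserted by the theorems.

\section{Joint bounds and safe keeping}
\label{sec:keep}

In Theorem~\ref{th:s2f} the set $K$ contains only samples, and in
Theorem~\ref{th:f2s} only features. Lemma~\ref{le:nest} also allows it to
contain both.

\begin{coro}
\label{co:joint}
Under the hypotheses of both theorems, put
\[
\rho:=\sqrt{2G_\lambda(\hat w,\hat\alpha)-\lambda\|\hat w_{\cF}\|^2
-\tfrac\gamma n\|\hat\alpha_{\cS}-\alpha^*_{\cS}\|^2},\qquad
\bar r_P:=\rho/\sqrt\lambda,\qquad \bar r_D:=\rho\sqrt{n/\gamma}.
\]
Then $\rho$ is real, and for all $p\in\RR^d$ and $q\in\RR^n$,
\[
|p^\top(w^*-\tilde w)|\le\|p_{\cU_f}\|\,\bar r_P,\qquad
|q^\top(\alpha^*-\tilde\alpha)|\le\|q_{\cU_s}\|\,\bar r_D.
\]
\end{coro}

See Appendix~\ref{app:joint} for the proof. Taking $q=X_{:j}$ replaces the
square root in Theorem~\ref{th:s2f} by $\bar r_D$, which is strictly smaller
when $\hat w_{\cF}\ne0$. Taking $p=x_i$ replaces the square root in
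Theorem~\ref{th:f2s} by $\bar r_P$, which is strictly smaller when
$\hat\alpha_{\cS}\ne\alpha^*_{\cS}$. A related device for SVM duals, which
subtracts linear contributions of screened coordinates from an error budget,
appears in \cite[Appendix D.3]{gladin}.

Taking coordinate vectors for $p$ and $q$ certifies active features and
samples. For $j\in\cU_f$ and $i\in\cU_s$,
\[
|\hat w_j|>\bar r_P\ \Rightarrow\ w_j^*\ne0,\qquad\qquad
\bar r_D<|\hat\alpha_i|<1-\bar r_D\ \Rightarrow\ \alpha_i^*\notin\{0,\pm1\}.
\]
With $\cF=\cS=\emptyset$, this is the \emph{safe keeping} of
\cite{skht}.\footnote{The feature keeping rule in the February 2016 preprint
is printed with $\sqrt{2G_\lambda}$, although the ball from which it is
derived has radius $r_P=\sqrt{2G_\lambda/\lambda}$. We obtain the rule with
$r_P$.}

\section{Conclusions}
\label{sec:concl}

We proved the synergy theorems of \cite{skht} from one convexity inequality
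along a segment and one Cauchy--Schwarz inequality. The argument covers
features and samples, upper and lower bounds, and safety and synergy
together. It needs neither strong duality nor KKT conditions. Since
Lemma~\ref{le:nest} does not depend on how the ball was obtained, it also
applies to other safe balls, such as those of \cite{hong,ryu}.

\appendix
\section{Proofs}
\label{app}

\subsection{Proof of Lemma~\ref{le:ball}}
\label{app:ball}

\begin{proof}
Write $g(z):=G_\lambda(w,\alpha)$ and $e:=z^*-\hat z$. The point $z^*$
minimizes $g$, and $0\le g(z^*)\le g(\hat z)<\infty$ by \eqref{eq:weak}. By
\eqref{eq:convex} and the convexity of $\psi^*$, the function
$g(z)-\frac12\|z\|^2$ is convex. Hence, for $0<t<1$,
\[
g(z^*)\ \le\ g\big((1-t)z^*+t\hat z\big)\ \le\
(1-t)g(z^*)+t\,g(\hat z)-\tfrac12t(1-t)\|e\|^2.
\]
Rearranging gives $(1-t)\|e\|^2\le2g(\hat z)-2g(z^*)\le r^2$. Let $t\to0$.
\end{proof}

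\subsection{Proof of Lemma~\ref{le:nest}}
\label{app:nest}

\begin{proof}
Every $\rho_K$ is real because $\|e_K\|\le\|e\|\le r$. Put $J:=L\setminus K$.
The Cauchy--Schwarz inequality for the vectors $(a_J,\|a_{L^c}\|)$ and
$(\pm e_J,\rho_L)$ gives
\[
|a_J^\top e_J|+\|a_{L^c}\|\,\rho_L\ \le\
\sqrt{\|a_J\|^2+\|a_{L^c}\|^2}\,\sqrt{\|e_J\|^2+\rho_L^2}
\ =\ \|a_{K^c}\|\,\rho_K.
\]
The left side is the distance between the two midpoints plus the half-length
of $I_L$. The right side is the half-length of $I_K$. Thus
$I_L\subseteq I_K$.
\end{proof}

\subsection{Proof of Theorems~\ref{th:s2f} and~\ref{th:f2s}}
\label{app:main}

\begin{proof}
By Lemma~\ref{le:ball}, we may apply Lemma~\ref{le:nest} with
$e=z^*-\hat z$. For all $a$ and $K$, it gives
\begin{equation}
\label{eq:chain}
\{a^\top z^*\}=I_{[m]}\ \subseteq\ I_K\ \subseteq\
I_\emptyset=\big[a^\top\hat z\pm\|a\|\,r\big].
\end{equation}
For $a=(0,\sqrt{n/\gamma}\,X_{:j})$ and $K=\{d+i:i\in\cS\}$, this reads
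\[
X_{:j}^\top\alpha^*\in
\Big[X_{:j}^\top\tilde\alpha\pm\|(X_{:j})_{\cU_s}\|
\sqrt{r_D^2-\|\hat\alpha_{\cS}-\alpha^*_{\cS}\|^2}\,\Big]
\subseteq\big[X_{:j}^\top\hat\alpha\pm\|X_{:j}\|\,r_D\big].
\]
The largest absolute value in $[c\pm s]$ is $|c|+s$, so
Theorem~\ref{th:s2f} follows. For $a=(x_i/\sqrt\lambda,0)$ and $K=\cF$, it
reads
\[
x_i^\top w^*\in
\Big[x_i^\top\tilde w\pm\|(x_i)_{\cU_f}\|
\sqrt{r_P^2-\|\hat w_{\cF}\|^2}\,\Big]
\subseteq\big[x_i^\top\hat w\pm\|x_i\|\,r_P\big],
\]
which is Theorem~\ref{th:f2s}.
\end{proof}

\subsection{Proof of Corollary~\ref{co:joint}}
\label{app:joint}

\begin{proof}
For $K=\cF\cup\{d+i:i\in\cS\}$ we have $\rho_K=\rho$. Apply the first
inclusion in \eqref{eq:chain} to $a=(p/\sqrt\lambda,0)$ and to
$a=(0,\sqrt{n/\gamma}\,q)$.
\end{proof}

\end{document}
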